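# Sharp Finite-Particle Rates for Gibbs Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs gradient descent (GGD) minimizes a nonconvex loss whose gradient is a functional of a Gibbs distribution, by moving the parameter together with $n$ persistent Langevin particles. The known bound on its time-averaged squared gradient contains a plateau of order $1/n$, which has been regarded as irreducible. We show that, when the update is Lipschitz in the parameter, the plateau is governed by the bias $\beta_n$ of the update on exact independent samples. On a horizon $T$, unmodified GGD attains the rate $1/T+1/\sqrt{nT}+\beta_n^2$, in expectation and with exponential tails. The plateau is therefore $O(1/n^2)$ for smooth functions of expectations. It vanishes for maximum-likelihood training, even with a single particle. A matching lower bound holds over nonincreasing stepsize schedules. We also show that averaging the empirical moments in time removes the plateau for every Lipschitz function of finitely many expectations. The only mixing hypothesis is a log-Sobolev inequality or, in a bounded setting, a Poincaré inequality.

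## 1 Introduction

Energy-based models, latent-variable models and reward-tuned samplers are trained by minimizing a loss whose gradient involves a Gibbs law $\pi_\theta=e^{-V(\cdot,\theta)}/Z_\theta$ on $\mathbb R^d$. We consider a possibly nonconvex loss $\ell\in C^1(\mathbb R^p;\mathbb R_{\ge0})$ satisfying the Gibbs gradient condition
$$\nabla\ell(\theta)=\Gamma(\pi_\theta,\theta).\tag{1}$$

**Gibbs gradient descent (GGD).** The single-loop method of Marion et al. (2025) replaces $\pi_\theta$ in Eq. (1) by a cloud of particles that is never restarted. Let $\rho_x=\frac1n\sum_i\delta_{x^i}$ and $G(x,\theta)=\Gamma(\rho_x,\theta)$. The dynamics are
$$\mathrm dX^i_t=-\nabla_1V(X^i_t,\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB^i_t,\qquad \dot\theta_t=-\varepsilon_t\,G(X_t,\theta_t),\tag{2}$$
where $\theta_0$ is deterministic and $X_0^1,\dots,X_0^n$ are independent with law $\rho_0$.

For $\varepsilon_t=\min(\varepsilon,t^{-\delta})$ with $0\le\delta<1$, the main finite-particle result of Zekri, Korba and Boullé (2026, Thm. 3.2) is
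$$\mathcal A_T:=\frac1T\int_0^T\mathbb E|\nabla\ell(\theta_t)|^2\,\mathrm dt\ \lesssim\ \frac1{T^{1-\delta}}+\frac1n.\tag{3}$$
They interpret the last term as a variance floor that smaller stepsizes cannot remove. We prove that the variance does average out in time. What remains is the bias
$$\beta_n:=\sup_\theta\Big|\int G(x,\theta)\,\pi_\theta^{\otimes n}(\mathrm dx)-\nabla\ell(\theta)\Big|.$$

**Contributions.**

1) If the update is Lipschitz in $\theta$, we replace Eq. (3) by
$$\mathcal A_T\lesssim\frac1{T^{1-\delta}}+\frac1{nT^\delta}+\beta_n^2,$$
with a logarithm in the middle term when $\delta=1/2$. A tuned constant stepsize gives $1/T+1/\sqrt{nT}+\beta_n^2$. If $\Gamma$ is a $C^{1,\alpha}$ function of finitely many expectations, then $\beta_n^2\lesssim n^{-1-\alpha}$. If it is affine in the measure, then $\beta_n=0$.

2) We show that $1/T+1/\sqrt{nT}+n^{-1-\alpha}$ is the exact worst-case order of GGD with its best schedule.

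3) Without any regularity of $\Gamma$ in $\theta$, we strengthen Eq. (3) to a bound with exponential tails. It holds for a larger range of stepsizes, and also in a Poincaré setting.

4) We give a moment-averaged version of GGD with rate $1/T+1/\sqrt{nT}$, for every $n\ge1$ and every Lipschitz observable map.

**Organization of the paper.** Section 2 reviews earlier work and states the assumptions. Section 3 gives the upper and lower bounds, and Section 4 treats moment averaging. Applications and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related work

Marion et al. (2025) analyzed the infinite-particle limit of Eq. (2). Zekri et al. (2026) sharpened that analysis and stated Eq. (3), which is the closest result to ours. We do not use their intermediate estimates, because two steps do not apply as written to the interacting system. Their Lemma D.1 applies a symmetrization inequality for independent variables to dependent particles. They also write a Fokker–Planck equation with the random parameter for the unconditional law of one particle.

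Other finite-particle guarantees rest on stronger structure. For the particle method of Kuntz et al. (2023) and its noisy variant, they assume strong concavity (Caprio et al., 2025; Akyıldız et al., 2025). Zhang and Akyıldız (2026) assume joint strong monotonicity. Valsecchi Oliva et al. (2025) add noise to the parameter and assume dissipativity and semigroup derivative estimates.

Our bound has the form known for stochastic gradient descent with fresh independent minibatches (Ghadimi and Lan, 2013). For parameter-dependent Markov noise, Karimi et al. (2019) obtain an $O(\log T/\sqrt T)$ rate plus a bias term, in discrete time and in expectation. They assume bounded noise and a solution of the Poisson equation with uniform bounds and uniform Lipschitz control in the parameter. Their constants are supremum norms, which do not decrease when $n$ chains are averaged. Khodadadian et al. (2022) obtain a speedup in the number of chains for contractive schemes. We need no Poisson equation, contractivity or curvature bound.

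The proof builds on two known tools: the $L^2$ bound for Feynman–Kac semigroups (Wu, 2000) and transport–information inequalities (Guillin et al., 2009). The weight we use for a moving parameter is the square root of the one in Jarzynski's identity (Jarzynski, 1997). That feedback costs information is an idea of Sagawa and Ueda (2010), and bounding information by volume expansion goes back to Ruelle (1978). The new step is to combine these into Lemma C.4. It shows that feedback from the particles to $\theta$ costs only $O(p\int_0^T\varepsilon_t\,\mathrm dt+p\log(2+T))$ in the exponent, whatever the values of $n$ and $d$.

### 2.2 Regularity assumptions

Throughout, $\varepsilon_t$ is positive, continuous and nonincreasing, and $\tau_T=\int_0^T\varepsilon_t\,\mathrm dt$. We are given a global solution of the dynamics, and $K_0:=\mathrm{KL}(\rho_0\|\pi_{\theta_0})$ is finite. All regularity constants are positive.

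**Assumption 2.1 (Gibbs family).** *The potential $V$ is $C^1$, $\nabla_1V$ is locally Lipschitz, and $\nabla_2V(\cdot,\theta)$ is $L_X$-Lipschitz. The function $\log Z_\theta$ is $C^1$ with gradient $-\int\nabla_2V\,\mathrm d\pi_\theta$. Moreover, one of the following holds.*

- *(LS) Every $\pi_\theta$ satisfies $\mathrm{KL}(\rho\|\pi_\theta)\le\frac1{2\mu}\int|\nabla\log(\rho/\pi_\theta)|^2\mathrm d\rho$ for all $\rho$. We set $b=L_X/\mu$.*
- *(P) Every $\pi_\theta$ satisfies $\mathrm{Var}_{\pi_\theta}f\le\frac1\mu\int|\nabla f|^2\mathrm d\pi_\theta$ for all $f$, and $|\nabla_2V|\le B_V$. We set $b=B_V/\sqrt\mu$.*

Case (LS) is the setting of Zekri et al. (2026), except that we impose the inequality at every $\theta$ rather than along the random trajectory. It implies the Poincaré inequality with the same $\mu$. Case (P) allows exponential tails.

**Definition 2.1 (Stability).** *A continuous map $F:(\mathbb R^d)^n\to\mathbb R^q$ is $a$-stable if either*

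*(i) changing one particle changes $F$ by at most $2a\sqrt\mu/n$ in norm, or*

*(ii) case (LS) holds and $F$ is $(a\mu/\sqrt n)$-Lipschitz.*

Condition (i) holds for $G(\cdot,\theta)$ if $\Gamma(\cdot,\theta)$ is $a\sqrt\mu$-Lipschitz in the total variation norm. This is weaker than being Lipschitz in $H^{-s}$ for some $s>d/2$. Condition (ii) holds if $\Gamma(\cdot,\theta)$ is $a\mu$-Lipschitz in $W_2$, which allows unbounded observables.

## 3 Analysis of Gibbs Gradient Descent

We bound the random variable
$$J_T=\int_0^T\varepsilon_t|\nabla\ell(\theta_t)|^2\,\mathrm dt,\qquad\text{which satisfies}\qquad \mathcal A_T\le\frac{\mathbb EJ_T}{T\varepsilon_T}.$$
Let $K_n=\frac1n\sum_i\log(\rho_0/\pi_{\theta_0})(X_0^i)$, whose mean is $K_0$. We say that a bound on $\mathbb EJ_T$ holds *with exponential tails* if the following is also true for every $r>0$. With probability at least $1-e^{-r}$, $J_T$ is at most the same right-hand side with $K_0$ replaced by $\max(K_n,0)+r/n$.

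### 3.1 No regularity in the parameter

We start with the hypothesis on $\Gamma$ under which Eq. (3) was stated. For $s>d/2$, let $C_{s,d}$ be the norm of the embedding of $H^s(\mathbb R^d)$ into $L^\infty$.

**Theorem 3.1 (Arbitrary dependence on $\theta$).** *Let Assumption 2.1 hold, and let $\Gamma(\cdot,\theta)$ be $L_s$-Lipschitz in $H^{-s}$ for every $\theta$. Set $a=L_sC_{s,d}/\sqrt\mu$ and suppose that $ab\,\varepsilon_0\le1/3$. Then, for all $n\ge1$ and $T>0$, with exponential tails,*
$$\mathbb EJ_T\le2\ell(\theta_0)+C\Big(K_0+\frac pn(1+\tau_T)\Big),$$
*where $C$ depends only on $\mu,a,b,L_X$.*

In our notation, the restriction on constant stepsizes in Zekri et al. (2026) is $\varepsilon<2/((a+b)^2+7b^2)$. It implies $ab\,\varepsilon<1/(1+\sqrt8)<1/3$, so our range contains theirs.

### 3.2 Lipschitz dependence on the parameter

Our main result assumes that the update is Lipschitz in $\theta$. Zekri et al. (2026) assume this for their central limit theorem, though not for Eq. (3). The result holds for any update $G$, whether or not it has the plug-in form $\Gamma(\rho_x,\theta)$.

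**Theorem 3.2 (Sharp finite-particle bound).** *Let Assumption 2.1 hold. Suppose that $G(\cdot,\theta)$ is $a$-stable for every $\theta$, that $\nabla\ell$ and every $G(x,\cdot)$ are $L$-Lipschitz, and that $ab\,\varepsilon_0\le1/3$. Then, for all $n\ge1$ and $T>0$, with exponential tails,*
$$\mathbb EJ_T\le2\ell(\theta_0)+C\Big(K_0+\frac pn\Big(1+\int_0^T\varepsilon_t^2\,\mathrm dt\Big)+\beta_n^2\,\tau_T\Big),$$
*where $C$ depends only on $\mu,a,b,L_X,L$.*

The gain is that $1/n$ now multiplies $\int\varepsilon_t^2$ instead of $\int\varepsilon_t$.

**Remark 3.1 (Large initial stepsizes).** Suppose that $|G-\nabla\ell|\le B$ everywhere, as is the case whenever $\Gamma$ is Lipschitz in total variation or in $H^{-s}$. Then both theorems only require $ab\,\varepsilon_{t_0}\le1/3$ for some $t_0$. The constant $C$ then also depends on $\varepsilon_0$, and the bounds acquire the additive term $(3ab\,\varepsilon_0)^2(2\ell(\theta_0)+B^2\tau_{t_0})$. This covers $\min(\varepsilon,t^{-\delta})$ for all $\varepsilon,\delta>0$.

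To evaluate $\beta_n$, consider the finite-observable form $\Gamma(\rho,\theta)=H(\theta,\int\Phi^\theta\mathrm d\rho)$. Here $H(\theta,\cdot)$ is defined on a convex set containing the range of $\Phi^\theta$. For $0<\alpha\le1$, we say that $H$ has *smoothness $\alpha$* if $H(\theta,\cdot)$ has an $\alpha$-Hölder derivative, uniformly in $\theta$. Smoothness $0$ means that $H(\theta,\cdot)$ is Lipschitz, uniformly in $\theta$.

**Corollary 3.1 (Rates).** *In the setting of Theorem 3.2, the following hold with implied constants independent of $n$ and $T$.*

*1) A constant stepsize gives $\mathcal A_T\lesssim\frac1{\varepsilon T}+\frac\varepsilon n+\beta_n^2$, uniformly in $\varepsilon$. For $\varepsilon=\min\big(\frac1{3ab},\sqrt{n/T}\big)$,*
$$\mathcal A_T\lesssim\frac1T+\frac1{\sqrt{nT}}+\beta_n^2.$$

*2) For $\varepsilon_t=\min(\varepsilon,t^{-\delta})$ with $0<\delta<1$ and $T\ge2$, we have $\mathcal A_T\lesssim T^{\delta-1}+n^{-1}T^{-\delta}+\beta_n^2$. The middle term is multiplied by $\log T$ if $\delta=1/2$.*

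*3) Let $G$ be the plug-in update, with $\sup_\theta\mathrm{Var}_{\pi_\theta}\Phi^\theta<\infty$. Then $\beta_n^2\lesssim n^{-1-\alpha}$ if $H$ has smoothness $\alpha$, and $\beta_n=0$ if $H(\theta,\cdot)$ is affine.*

### 3.3 Lower bound

**Proposition 3.1 (Optimality over schedules).** *Fix $\alpha\in[0,1]$. There is $c>0$ with the following property. For all $n\ge1$, $T\ge1$ and every schedule with $\varepsilon_0\le1$, there is an instance of Theorem 3.2 with $H$ of smoothness $\alpha$ for which*
$$\mathcal A_T\ge c\Big(\frac1T+\frac1{\sqrt{nT}}+\frac1{n^{1+\alpha}}\Big).$$
*The instance has $d=1$, $p=3$, $\mu=L=1$, $a=3$, $b=1/9$, $\ell(\theta_0)=1/2$ and $K_0=0$. Its observable and the smoothness constant of $H$ do not depend on $n$, $T$ or the schedule, and $\Gamma$ is $H^{-s}$-Lipschitz.*

Thus no term of Corollary 3.1(1) can be improved. The case $\alpha=0$ shows that the plateau $1/n$ of Theorem 3.1 can occur.

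The factor $p$ in Theorem 3.2 is also necessary. Take $V=|x-\theta|^2/2$, $\ell=|\theta|^2/2$, $\Gamma(\rho,\theta)=\int x\,\mathrm d\rho$ and a constant stepsize. The parameter and the particle mean form a stable linear diffusion with invariant law $\mathcal N(0,\varepsilon I/n)\otimes\mathcal N(0,I/n)$. Hence $\mathcal A_T\to p\varepsilon/n$.

**Remark 3.2.** Proposition 3.1 of Zekri et al. (2026) asserts a plateau $c/n$ for an update that is affine in the measure. For a constant stepsize, this agrees with the term $\varepsilon/n$. For $\delta>0$, Corollary 3.1 rules out a plateau for every affine $\Gamma$ that satisfies our hypotheses. These include Eq. (1) for a loss bounded below, which is not verified for their example.

## 4 Moment-averaged GGD

The bias arises because a nonlinear map is applied to noisy moments. It can be avoided by averaging the moments first, as in stochastic approximation EM (Delyon et al., 1999) and nested stochastic optimization (Ghadimi et al., 2020).

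Let $\Phi^\theta$ take values in $\mathbb R^q$, and put $\hat m(x,\theta)=\int\Phi^\theta\mathrm d\rho_x$ and $m(\theta)=\int\Phi^\theta\mathrm d\pi_\theta$. We keep the particle equation in Eq. (2) and replace the parameter equation by
$$\dot\theta_t=-\varepsilon_tH(\theta_t,u_t),\qquad\dot u_t=\kappa\varepsilon_t\big(\hat m(X_t,\theta_t)-u_t\big),\tag{4}$$
with $u_0$ deterministic. This requires no additional evaluation of $V$ or $\Phi$.

**Theorem 4.1 (No plateau).** *Let Assumption 2.1 hold. Suppose that every $\hat m(\cdot,\theta)$ is $a$-stable, and that $H:\mathbb R^{p+q}\to\mathbb R^p$, $m$ and every $\hat m(x,\cdot)$ are $L$-Lipschitz. Let $\kappa\ge3L^2$ and $ab\,\varepsilon_0\le1/(12\sqrt\kappa)$. Then, for all $n\ge1$ and $T>0$, with exponential tails,*
$$\mathbb EJ_T\le2\ell(\theta_0)+|u_0-m(\theta_0)|^2+C\Big(K_0+\frac{p+q}n\Big(1+\int_0^T\varepsilon_t^2\,\mathrm dt\Big)\Big),$$
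*where $C$ depends only on $\mu,a,b,L_X,L,\kappa$.*

A constant stepsize of order $\min(1,\sqrt{n/T})$ therefore gives $\mathcal A_T\lesssim1/T+1/\sqrt{nT}$, even when $H$ is not differentiable.

## 5 Conclusion

For updates that are Lipschitz in the parameter, $n$ persistent Langevin particles give the same nonconvex rate as fresh minibatches of $n$ exact samples. The plateau of GGD comes from the plug-in bias, and moment averaging removes it.

**Limitations.** We do not treat time discretization. The functional inequalities and Lipschitz conditions are uniform in $\theta$. The lower bound concerns GGD, and does not exclude faster rates for other algorithms.

# Appendix

## A Notations

We write $\nu[F]=\int F\,\mathrm d\nu$, $\Pi_\theta=\pi_\theta^{\otimes n}$ and $r_+=\max(r,0)$. The constant $C$ may change from line to line, and has the dependence stated in the result being proved.

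A *test measure at $\theta$* is a probability measure $\nu=f^2\Pi_\theta$ with $f\in C_c^\infty((\mathbb R^d)^n)$. We associate with it the number
$$y=2n^{-1/2}\|\nabla f\|_{L^2(\Pi_\theta)},$$
so that $y^2$ is its relative Fisher information per particle.

The averaged score is
$$S(x,\theta)=\tfrac1n\nabla_\theta\log\Pi_\theta(x)=\pi_\theta[\nabla_2V]-\rho_x[\nabla_2V].$$
By Assumption 2.1, it is jointly continuous, centered under $\Pi_\theta$, and $b$-stable. Integrating $\nabla_2V$ along a segment also gives
$$|\nabla_1V(x,\theta)-\nabla_1V(x,\theta')|\le L_X|\theta-\theta'|.\tag{5}$$

Finally, we put $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[e^{-nK_n}\,\cdot\,]$. This reweights only the initial condition, whose law becomes the restriction of $\Pi_{\theta_0}$ to $\{\rho_0^{\otimes n}>0\}$.

## B Applications

**Maximum likelihood.** For an energy-based model with data law $\rho_{\rm data}$, the update is $G=\rho_{\rm data}[\nabla_2V]-\rho_x[\nabla_2V]$. For marginal likelihood estimation, it is $G=\rho_x[\nabla_2V]$. Both are $b$-stable and unbiased. If $\nabla_2V$ is uniformly Lipschitz in $\theta$, then so is $G$, and so is $\nabla\ell$ by Eq. (7) below. For a loss bounded below, Theorem 3.2 then applies with $\beta_n=0$ for every $n\ge1$.

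**Reward training.** For a reward $\mathsf r$, the gradient is $\mathrm{Cov}_{\pi_\theta}(\mathsf r,\nabla_2V)$. Suppose that $\mathsf r$ and $\nabla_2V$ are bounded and continuous, and that $\nabla_2V$ is uniformly Lipschitz in $\theta$. The plug-in covariance satisfies Definition 2.1(i) and has $\beta_n^2=O(n^{-2})$. For $n\ge2$, multiplying it by $n/(n-1)$ gives $\beta_n=0$.

## C Technical lemmas for proofs

We use three standard results.

- **Log-Sobolev consequences.** The inequality (LS) tensorizes with the same constant. It implies $W_2^2(\rho,\pi)\le\frac2\mu\mathrm{KL}(\rho\|\pi)$ (Otto and Villani, 2000; Bobkov et al., 2001). It also implies Herbst's bound $\pi[e^{w-\pi[w]}]\le e^{\mathrm{Lip}(w)^2/(2\mu)}$ (Bakry et al., 2014).
- **Frozen dynamics.** For fixed $\theta$, the particle equation has a unique nonexplosive solution $\bar X$, which is reversible with respect to $\Pi_\theta$ (Bakry et al., 2014).
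- **Feynman–Kac bound.** Let $W$ be continuous, with $\nu[W]\le y^2/4$ for every test measure at $\theta$. Then
$$f\mapsto\mathbb E_x\big[e^{n\int_0^tW(\bar X_s)\mathrm ds}f(\bar X_t)\big]$$
is a contraction of $L^2(\Pi_\theta)$; see Wu (2000). Indeed, for the process killed outside a ball, this is the semigroup of the nonnegative form $\Pi_\theta[|\nabla f|^2-nWf^2]$. Monotone convergence removes the killing.

The first lemma is a transport–information inequality of the type studied by Guillin et al. (2009).

**Lemma C.1.** *If $F$ is $a$-stable with values in $\mathbb R^q$, then every test measure $\nu$ at $\theta$ satisfies*
$$|\nu[F]-\Pi_\theta[F]|\le ay,\qquad\|F-\Pi_\theta[F]\|_{L^2(\nu)}\le a\big(y+2\sqrt{\mu q/n}\big).$$

*Proof.* We may assume that $\Pi_\theta[F]=0$.

*Case (ii).* We have $W_2(\nu,\Pi_\theta)\le\sqrt n\,y/\mu$. The Poincaré inequality gives $\|F\|_{L^2(\Pi_\theta)}\le a\sqrt{\mu q/n}$. Both claims follow by taking an optimal coupling.

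*Case (i).* Let $f\in H^1(\pi_\theta)$ and $c=\|f\|_2$. The Cauchy–Schwarz and Poincaré inequalities give
$$\|f^2-c^2\|_1\le\|f-c\|_2\|f+c\|_2=2c\sqrt{\mathrm{Var}f}\le2\mu^{-1/2}\|f\|_2\|\nabla f\|_2.\tag{6}$$

Put $\gamma=2a\sqrt\mu/n$. Write $F=\sum_iF_i$ as a sum of martingale differences under $\Pi_\theta$, revealing one particle at a time. As a function of $x^i$, each $F_i$ is centered and has a range of diameter at most $\gamma$. In particular $|F_i|\le\gamma$.

Let $v$ be a bounded vector function that does not depend on $x^i$. Then $x^i\mapsto\langle v,F_i\rangle$ is centered and lies within $\gamma|v|/2$ of a constant. Apply Eq. (6) in the variable $x^i$, and Cauchy–Schwarz in the other variables, to obtain
$$|\nu[\langle v,F_i\rangle]|\le\frac{2a}n\|v\|_{L^2(\nu)}\|\nabla_if\|_{L^2(\Pi_\theta)}.$$
Since $\frac2n\sum_i\|\nabla_if\|_{L^2(\Pi_\theta)}\le y$, taking $v$ constant proves the first claim.

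For the second claim, let $M=\|F\|_{L^2(\nu)}$ and take $v_i=\int F\,\pi_\theta(\mathrm dx^i)$, so that $|v_i-F|\le\gamma$. Then
$$M^2=\sum_i\nu[\langle F,F_i\rangle]\le ay(M+\gamma)+n\gamma^2.$$
Hence $M^2-n\gamma^2\le ay(M+\sqrt n\gamma)$, which gives $M\le ay+\sqrt n\gamma$. ∎

Apply Eq. (6) to $f=(\pi_{\theta'}/\pi_\theta)^{1/2}$ and use Eq. (5). This gives the first bound below. The second follows from Eq. (5) in case (LS):
$$\|\pi_\theta-\pi_{\theta'}\|_{L^1}\le\frac{L_X}{\sqrt\mu}|\theta-\theta'|,\qquad W_2(\pi_\theta,\pi_{\theta'})\le\frac{L_X}\mu|\theta-\theta'|.\tag{7}$$

Next, let $\vartheta$ be an adapted, piecewise continuous parameter path on $[0,T]$, with $\vartheta_0$ deterministic. Define $g^i_t=(\nabla_1V(X^i_t,\theta_t)-\nabla_1V(X^i_t,\vartheta_t))/\sqrt2$ and
$$\mathcal Z^\vartheta=\frac{\Pi_{\vartheta_0}}{\Pi_{\theta_0}}(X_0)\exp\Big(\int_0^T\langle g_t,\mathrm dB_t\rangle-\frac12\int_0^T|g_t|^2\mathrm dt\Big),\qquad\Delta^\vartheta=\frac{nL_X^2}2\int_0^T|\theta_t-\vartheta_t|^2\mathrm dt.$$

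**Lemma C.2 (Change of parameter path).**

*1) We have $\tilde{\mathbb E}[e^{-\Delta^\vartheta}/\mathcal Z^\vartheta]\le\exp(n\mu b^2|\vartheta_0-\theta_0|^2)$.*

*2) Suppose that $\vartheta$ is constant on each interval $[t_j,t_{j+1})$ of a fixed grid, with a value that is a Borel function of $X_{t_1},\dots,X_{t_j}$. Let $X^\vartheta$ be the particle system driven by this rule and started from $\Pi_{\vartheta_0}$. Then $\tilde{\mathbb E}[\mathcal Z^\vartheta\Psi(X)]\le\mathbb E\Psi(X^\vartheta)$ for every nonnegative path functional $\Psi$.*

*Proof.* 1) By Eq. (5), $\int|g|^2\le\Delta^\vartheta$. The stochastic exponential of $-\int\langle g,\mathrm dB\rangle$ is a supermartingale. The left-hand side is therefore at most $(\pi_{\theta_0}[e^w])^n$, where $w=\log(\pi_{\theta_0}/\pi_{\vartheta_0})$. Herbst's bound in case (LS), or Hoeffding's lemma in case (P), gives
$$\pi_{\theta_0}[e^w]\,\pi_{\theta_0}[e^{-w}]\le e^{\mu b^2|\vartheta_0-\theta_0|^2}.$$
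The second factor on the left equals $1$.

2) Stop when $\int|g|^2$ reaches a level $M$. By Girsanov's theorem, under the stopped weight, $X$ solves the equation of $X^\vartheta$ up to that time. Its initial law is dominated by $\Pi_{\vartheta_0}$. That equation is well posed on each grid interval, so the inequality holds with the left-hand side restricted to the event of no stopping. Let $M\to\infty$. ∎

From now on, $z\in\mathbb R^k$ is a slow variable whose first $p$ coordinates $z^{(1)}$ form the parameter. Test measures, $\Pi$ and $S$ at $z$ are those at $z^{(1)}$.

**Lemma C.3 (Feynman–Kac bound with feedback).** *Let $v_t(x,z)\in\mathbb R^k$ and $W_t(x,z)\in\mathbb R$ be jointly continuous, apart from jumps at finitely many times. Let $v_t(x,\cdot)$ be $L_t$-Lipschitz with $L_t$ continuous, and put $\Lambda=\int_0^TL_t\,\mathrm dt$. Suppose that*
$$\nu\big[W_t(\cdot,z)-\tfrac12\langle v^{(1)}_t(\cdot,z),S(\cdot,z)\rangle\big]\le y^2/4\tag{8}$$
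*for all $t$, all $z$ and all test measures $\nu$ at $z$. Let $z^\zeta$ solve $\dot z_t=v_t(X_t,z_t)$ with $z_0=\zeta$, along the actual particle path. With $\vartheta=(z^\zeta)^{(1)}$, put*
$$M^\zeta=\mathcal Z^{\vartheta}\exp\Big(n\int_0^TW_t(X_t,z_t^\zeta)\,\mathrm dt\Big).$$

*1) For all nonnegative $\varphi,\psi\in L^2(\mathbb R^k)$ with $\psi$ continuous,*
$$\int\varphi(\zeta)\,\tilde{\mathbb E}[M^\zeta\psi(z^\zeta_T)]\,\mathrm d\zeta\le e^{k\Lambda/2}\|\varphi\|_2\|\psi\|_2.$$

*2) If $v_t$ depends only on $t$, then $\tilde{\mathbb E}M^\zeta\le1$ for every $\zeta$.*

*Proof.* **Splitting.** Let $h=T/N$ be small and $t_j=jh$. We work in $L^2(\mathsf m)$, where $\mathsf m(\mathrm dx,\mathrm dz)=\Pi_z(\mathrm dx)\,\mathrm dz$.

Let $P_j$ be the Feynman–Kac operator over time $h$, with $z$ frozen and potential $n\hat W_j$, where $\hat W_j=W_{t_j}-\frac12\langle v^{(1)}_{t_j},S\rangle$. By Eq. (8), it is a contraction for each $z$, and hence on $L^2(\mathsf m)$.

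With $z'=z+hv_{t_j}(x,z)$, define
$$U_jf(x,z)=\big(\Pi_{z'}(x)/\Pi_z(x)\big)^{1/2}f(x,z').$$
For fixed $x$, the map $z\mapsto z'$ has a $(1-hL_{t_j})^{-1}$-Lipschitz inverse. Therefore
$$\|U_jf\|^2_{L^2(\mathsf m)}=\iint f(x,z')^2\,\Pi_{z'}(x)\,\mathrm dz\,\mathrm dx\le(1-hL_{t_j})^{-k}\|f\|^2_{L^2(\mathsf m)}.$$

**The discrete inequality.** Set $\hat z_0=\zeta$ and $\hat z_{j+1}=\hat z_j+hv_{t_j}(X_{t_{j+1}},\hat z_j)$. Let $\vartheta^h_t=\hat z_j^{(1)}$ on $[t_j,t_{j+1})$, and put
$$I^h=\sum_{j<N}\Big(n\int_{t_j}^{t_{j+1}}\hat W_j(X_t,\hat z_j)\,\mathrm dt+\frac12\log\frac{\Pi_{\hat z_{j+1}}}{\Pi_{\hat z_j}}(X_{t_{j+1}})\Big).$$
Lemma C.2(2) and the Markov property give
$$\begin{aligned}\int\varphi(\zeta)\,\tilde{\mathbb E}\big[\mathcal Z^{\vartheta^h}e^{I^h}\psi(\hat z_N)\big]\mathrm d\zeta&\le\langle\varphi,P_0U_0\cdots P_{N-1}U_{N-1}\psi\rangle_{L^2(\mathsf m)}\\&\le\|\varphi\|_2\|\psi\|_2\prod_{j<N}(1-hL_{t_j})^{-k/2}.\end{aligned}$$

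**Passage to the limit.** As $h\to0$, the Euler scheme converges to $z^\zeta$ uniformly on $[0,T]$, almost surely. Hence $\mathcal Z^{\vartheta^h}\to\mathcal Z^\vartheta$ in probability. Since $S$ is continuous, the sum of the logarithmic terms converges to $\frac n2\int\langle v_t^{(1)},S\rangle\,\mathrm dt$. It follows that $I^h\to n\int W_t(X_t,z^\zeta_t)\,\mathrm dt$. Fatou's lemma proves 1).

For 2), the points $\hat z_j$ are deterministic, and $U_j$ is an isometry from $L^2(\Pi_{\hat z_{j+1}})$ to $L^2(\Pi_{\hat z_j})$. The same argument applies to the constant function $1$, with no integration over $z$. ∎

The next lemma passes from the average over $\zeta$ to the actual trajectory.

**Lemma C.4 (Decoupling).** *Suppose that the actual slow variable solves $\dot z_t=\varepsilon_tF(X_t,z_t)$, with $z_0$ deterministic. Let $Y(x,z)$ be a vector function, $Q_t$ a continuous family of quadratic forms, and $\lambda_t$ a continuous function. Suppose that, for some $A\ge\max(1,\varepsilon_0)$:*

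- *$F$ and $Y$ are continuous and $A$-Lipschitz in $z$, with $|F|\le A|Y|$ and $|Q_t(w)|\le A|w|^2$;*
- *for all $t$, all $z$ and all test measures $\nu$ at $z$,*
$$\nu\Big[Q_t(Y)-\frac{\varepsilon_t}2\langle F^{(1)},S\rangle\Big]+\Big(\frac{\nu[|Y|^2]}A-\frac kn\Big)_+\le\frac{y^2}4+\lambda_t.\tag{9}$$

*Then there is $C=C(A,\mu,b,L_X)$ such that, for every $T$,*
$$\tilde{\mathbb E}\exp\Big(\frac n2\int_0^T\big(Q_t(Y(X_t,z_t))-\lambda_t\big)\mathrm dt\Big)\le\exp\big(Ck(\tau_T+\log(2+T))\big).$$

*Proof.* Put $r=1/(1+T)$, and define
$$v_t=\varepsilon_tF,\qquad W_t=Q_t(Y)+r\big(|Y|^2/A-k/n\big)-\lambda_t.$$
Since $0<r\le1$, Eq. (9) implies Eq. (8). Lemma C.3 therefore applies, with $\Lambda=A\tau_T$.

**Choice of a nearby initial point.** Let $\varphi$ be the indicator of the cube with center $z_0$ and side $re^{-\Lambda}/\sqrt n$. Let $\psi(z)=e^{-\omega n|z-z_0|^2}$, with $\omega=r^2/(4A^5)$. Divide Lemma C.3(1) by the volume of the cube. We find a deterministic $\zeta$ in the cube such that
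$$\tilde{\mathbb E}[M^\zeta\psi(z_T^\zeta)]\le e^{k\Lambda}(2\pi A^5)^{k/4}(1+T)^k.\tag{10}$$
The paths $z$ and $z^\zeta$ solve the same differential equation, driven by the same $X$. Grönwall's inequality gives
$$\sup_{t\le T}|z^\zeta_t-z_t|\le\eta:=r\sqrt{k/n}.$$

**Comparison of the two paths.** Write $Y_t=Y(X_t,z_t)$ and $Y_t^\zeta=Y(X_t,z_t^\zeta)$. Then
$$Q_t(Y_t)\le Q_t(Y^\zeta_t)+2A^2\eta|Y_t^\zeta|+A^3\eta^2\le Q_t(Y_t^\zeta)+\frac r{2A}|Y^\zeta_t|^2+\frac{3A^5rk}n.$$
Moreover, $|z_T^\zeta-z_0|^2\le2\eta^2+2TA^4\int_0^T|Y_t^\zeta|^2\mathrm dt$, so that
$$\log\psi(z^\zeta_T)\ge-k-\frac{nr}{2A}\int_0^T|Y_t^\zeta|^2\mathrm dt.$$
Put $I=n\int_0^T(Q_t(Y_t)-\lambda_t)\,\mathrm dt$. Since $rT\le1$, the last two displays give
$$I\le n\int_0^TW_t(X_t,z_t^\zeta)\,\mathrm dt+\log\psi(z_T^\zeta)+Ck.$$
With $\vartheta=(z^\zeta)^{(1)}$, Eq. (10) then yields $\tilde{\mathbb E}[\mathcal Z^\vartheta e^I]\le e^{Ck(\tau_T+\log(2+T))}$.

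**Removal of the weight.** We have $\Delta^\vartheta\le nL_X^2\eta^2T/2\le L_X^2k/2$ and $n|\vartheta_0-\theta_0|^2\le k$. By Lemma C.2(1), $\tilde{\mathbb E}[1/\mathcal Z^\vartheta]\le e^{Ck}$. The result follows from
$$\big(\tilde{\mathbb E}e^{I/2}\big)^2\le\tilde{\mathbb E}[\mathcal Z^\vartheta e^I]\ \tilde{\mathbb E}[1/\mathcal Z^\vartheta].\qquad∎$$

**Lemma C.5 (Inserting the stepsize).** *Let $c>0$ and $N\in C^1$. Suppose that $\tilde{\mathbb E}\exp(cn\int_0^tR_s\mathrm ds)\le e^{N(t)}$ for all $t\le T$. Then*
$$\int_0^T\varepsilon_tR_t\,\mathrm dt=\frac{\varepsilon_0}c\Big(K_n+\frac\Xi n\Big)+\frac1{cn}\Big(\varepsilon_0N(0)+\int_0^T\varepsilon_tN'(t)\,\mathrm dt\Big),$$
*where $\mathbb E\,\Xi\le0$ and $\mathbb P(\Xi>r)\le e^{-r}$ for all $r>0$.*

*Proof.* Since $\varepsilon_t$ is nonincreasing, there is a probability measure $\varrho$ on $[0,T]$ with $\varrho([t,T])=\varepsilon_t/\varepsilon_0$. Put
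$$\Xi=\int\Big(cn\int_0^tR_s\,\mathrm ds-N(t)-nK_n\Big)\varrho(\mathrm dt).$$
Fubini's theorem gives the identity. Jensen's inequality gives $\mathbb Ee^\Xi\le1$, which implies both bounds. ∎

## D Proofs of the GGD convergence results

### D.1 Evolution of the loss

Put $\xi=G-\nabla\ell$ and
$$R=|\xi|^2-|G|^2=|\nabla\ell|^2-2\langle\nabla\ell,G\rangle.$$
A subscript $t$ on $\xi$, $G$ or $R$ denotes evaluation at $(X_t,\theta_t)$. Along Eq. (2),
$$2\tfrac{\mathrm d}{\mathrm dt}\ell(\theta_t)=\varepsilon_t\big(R_t-|\nabla\ell(\theta_t)|^2\big).\tag{11}$$
Let $\sigma_t=ab\,\varepsilon_t$ and $\chi_t=(9\sigma_t^2-1)_+$. Since $\ell\ge0$,
$$J_T\le2\ell(\theta_0)+\int_0^T\varepsilon_t\big(R_t-\chi_t|G_t|^2\big)\mathrm dt+\int_0^T\varepsilon_t\chi_t|G_t|^2\mathrm dt.\tag{12}$$

If $ab\,\varepsilon_0\le1/3$, then $\chi$ vanishes. In the setting of Remark 3.1, $\chi_t=0$ for $t\ge t_0$, and Eq. (11) gives $\int_0^{t_0}\varepsilon_t|G_t|^2\mathrm dt\le2\ell(\theta_0)+B^2\tau_{t_0}$. This yields the additive term in that remark. It remains to bound the first integral in Eq. (12).

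### D.2 Proof of Theorem 3.1: no regularity in the parameter

Define $D(x,\theta)=L_s\|\rho_x-\pi_\theta\|_{H^{-s}}$, so that $|\xi|\le D$. Each Dirac mass has $H^{-s}$ norm at most $C_{s,d}$. Hence $D(\cdot,\theta)$ is $a$-stable, and $D(x,\cdot)$ is $aL_X$-Lipschitz by Eq. (7).

Under $\Pi_\theta$, the particles are independent and $H^{-s}$ is a Hilbert space, so $\Pi_\theta[D^2]\le a^2\mu/n$. Lemma C.1 then gives $\|D\|_{L^2(\nu)}\le a(y+3\sqrt{\mu/n})$. Consequently, for every fixed vector $v$,
$$\frac{\nu[D^2]}{9a^2}\le\frac{y^2}8+\frac{9\mu}n,\qquad\frac12|\langle v,\nu[S]\rangle|\le\frac{y^2}8+\frac{b^2}2|v|^2.$$

**Deterministic paths.** Let $\vartheta$ be a deterministic piecewise linear path starting at $\theta_0$. By the last display, Lemma C.3(2) applies with $v_t=\dot\vartheta_t$ and $W_t=D^2/(9a^2)-b^2|v_t|^2/2-9\mu/n$. Combining it with Lemma C.2(1) by Cauchy–Schwarz, we obtain $\tilde{\mathbb E}e^{nI(\vartheta)/2}\le1$, where
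$$I(\vartheta)=\int_0^T\Big(\frac{D(X_t,\vartheta_t)^2}{9a^2}-\frac{b^2}2|\dot\vartheta_t|^2-\frac{L_X^2}2|\theta_t-\vartheta_t|^2-\frac{9\mu}n\Big)\mathrm dt.$$

**A countable family.** Let $h=b/(7L_X)$ and $M=\lceil T/h\rceil$. Consider all paths from $\theta_0$ with slopes $w_j\in n^{-1/2}\mathbb Z^p$ on $[jh,(j+1)h]$, for $j<M$. Bounding a supremum by a sum gives
$$\tilde{\mathbb E}\sup_\vartheta\exp\Big(\frac n2\Big(I(\vartheta)-\frac{b^2h}{12}\sum_j|w_j|^2\Big)\Big)\le\Big(\sum_{i\in\mathbb Z}e^{-b^2hi^2/24}\Big)^{pM}\le e^{Cp(1+T)}.\tag{13}$$

**Approximation of the actual path.** Extend $\theta$ as a constant after $T$, and let $E_j=\int_{jh}^{(j+1)h}|\dot\theta_t|^2\mathrm dt$. Choose $\vartheta_{jh}$ to be a nearest point to $\theta_{jh}$ in $\theta_0+hn^{-1/2}\mathbb Z^p$. On the $j$-th interval,
$$|w_j|\le\sqrt{E_j/h}+\sqrt{p/n},\qquad|\theta_t-\vartheta_t|\le\sqrt{hE_j}+\tfrac h2\sqrt{p/n}.$$
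Therefore
$$h|w_j|^2\le\frac65E_j+\frac{6hp}n,\qquad\int_{jh}^{(j+1)h}|\theta_t-\vartheta_t|^2\mathrm dt\le2h^2E_j+\frac{h^3p}{2n}.$$
The Lipschitz property of $D$ gives
$$\frac{D(x,\vartheta)^2}{9a^2}\ge\frac{D(x,\theta)^2}{12a^2}-\frac{L_X^2}3|\theta-\vartheta|^2.$$
Since $\frac65\big(\frac12+\frac1{12}\big)b^2+2h^2L_X^2\le\frac34b^2$, these estimates yield
$$I(\vartheta)-\frac{b^2h}{12}\sum_j|w_j|^2\ge\frac1{12a^2}\int_0^T\big(|\xi_t|^2-9\sigma_t^2|G_t|^2\big)\mathrm dt-\frac{Cp(1+T)}n.$$

**Conclusion.** We have $9\sigma_t^2\le1+\chi_t$. Hence Eq. (13) gives, for every $T$,
$$\tilde{\mathbb E}\exp\Big(\frac n{24a^2}\int_0^T(R_t-\chi_t|G_t|^2)\,\mathrm dt\Big)\le e^{Cp(1+T)}.$$
Lemma C.5 and Eq. (12) complete the proof. ∎

### D.3 Proof of Theorem 3.2: sharp bound

**Roadmap of the proof.** We apply Lemma C.4 with
$$z=\theta,\qquad F=-G,\qquad Y=(G,\xi),\qquad Q_t(Y)=\frac{R-\chi_t|G|^2}{8a^2}.$$
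Its first hypothesis holds for $A$ large. In checking Eq. (9), the key fact is that $R$ is affine in $G$, so that $\nu[R]$ does not involve the variance of $G$. The variance enters only through a term that carries the factor $\varepsilon_t$.

**A pointwise inequality.** Put $\bar\sigma=\min(\sigma_t,1/3)$ and $\bar S=(a/b)S$. Young's inequality gives
$$\frac{a^2\varepsilon_t}2\langle G,S\rangle=\frac{\sigma_t}2\langle G,\bar S\rangle\le\frac{\bar\sigma}4|\bar S|^2+\frac{\sigma_t^2}{4\bar\sigma}|G|^2=\frac{\bar\sigma}4\big(|\bar S|^2+|G|^2\big)+\frac{\chi_t}{12}|G|^2.$$
Since $|G|^2=|\xi|^2-R$, it follows that
$$a^2\Big(Q_t(Y)+\frac{\varepsilon_t}2\langle G,S\rangle\Big)\le\Big(\frac18-\frac{\bar\sigma}4\Big)R+\frac{\bar\sigma}4\big(|\xi|^2+|\bar S|^2\big).\tag{14}$$

**Integration against a test measure.** Let $w=ay$ and $r=2a\sqrt{\mu p/n}$. We have $\nu[R]=|\nu[\xi]|^2-|\nu[G]|^2$. By Lemma C.1,
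$$|\nu[\xi]|\le w+\beta_n,\qquad\|\xi\|_{L^2(\nu)}\le w+\beta_n+r,\qquad\|\bar S\|_{L^2(\nu)}\le w+r.$$
We use $(w+c)^2\le\frac{11}{10}w^2+11c^2$, together with $\frac18-\frac{\bar\sigma}4\ge\frac1{24}$ and $\frac18+\frac{\bar\sigma}4\le\frac5{24}$. Then Eq. (14) gives
$$a^2\,\nu\Big[Q_t(Y)+\frac{\varepsilon_t}2\langle G,S\rangle\Big]\le\frac{11}{48}w^2-\frac1{24}|\nu[G]|^2+C\big(\beta_n^2+\bar\sigma r^2\big).\tag{15}$$

Next,
$$\nu[|Y|^2]\le|\nu[G]|^2+2\nu[|\xi|^2]\le|\nu[G]|^2+6(w^2+\beta_n^2+r^2).$$
If $A\ge\max(288a^2,24a^2\mu)$, this implies
$$a^2\Big(\frac{\nu[|Y|^2]}A-\frac pn\Big)_+\le\frac1{48}\big(|\nu[G]|^2+w^2+\beta_n^2\big).\tag{16}$$
Adding Eqs. (15) and (16) proves Eq. (9), with $\lambda_t=C(\beta_n^2+p\varepsilon_t/n)$.

**Conclusion.** By Lemma C.4, the process $R_t-\chi_t|G_t|^2$ satisfies the hypothesis of Lemma C.5 with $c=1/(16a^2)$ and
$$N(t)=C\big(p\log(2+t)+p\tau_t+n\beta_n^2t\big).$$
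Finally,
$$\int_0^T\frac{\varepsilon_t}{2+t}\,\mathrm dt\le\frac12\int_0^T\varepsilon_t^2\,\mathrm dt+\frac14.$$
Substituting in Eq. (12) gives the bound, both in expectation and with exponential tails. ∎

*Proof of Corollary 3.1.* Parts 1) and 2) follow by dividing by $T\varepsilon_T$ and integrating the schedule.

For part 3), the empirical moment $\hat m$ has mean $m$ under $\Pi_\theta$, and $\Pi_\theta[|\hat m-m|^2]=O(1/n)$. This settles the affine case and the case $\alpha=0$. For $\alpha>0$, expand $H(\theta,\cdot)$ at $m$. The linear term has mean zero, and the remainder is $O(|\hat m-m|^{1+\alpha})$. Jensen's inequality gives $\beta_n=O(n^{-(1+\alpha)/2})$. ∎

### D.4 Proof of Proposition 3.1: lower bound

Take $V(x,\theta)=x^2/2$ and $\rho_0=\mathcal N(0,1)$. Fix an odd function $\phi\in C_c^\infty(\mathbb R)$ with $|\phi|\le1$ and $c_1:=\rho_0[x\phi]\ne0$. Write $\theta=(\theta^1,\theta^2,\theta^3)$ and put $\lambda=1/(1+\tau_T)$. Define
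$$\ell(\theta)=\tfrac12\big(\lambda|\theta^1|^2+|\theta^2|^2+|\theta^3|^2\big),\qquad\Gamma(\rho,\theta)=\nabla\ell(\theta)+\big(0,\ \rho[\phi],\ |\rho[\phi]|^{1+\alpha}\big),$$
and start from $\theta_0=(\lambda^{-1/2},0,0)$.

**Verification of the assumptions.** Equation (1) holds because $\pi_\theta[\phi]=0$. The map $u\mapsto(u,|u|^{1+\alpha})$ is $3$-Lipschitz on $[-1,1]$ and has smoothness $\alpha$. Case (LS) holds with $\mu=1$, and we may take $L_X=1/9$. Since $\phi\in H^s$, $\Gamma$ is $H^{-s}$-Lipschitz.

**First coordinate.** We have $|\partial_1\ell(\theta_t)|^2=\lambda e^{-2\lambda\tau_t}\ge e^{-2}/(1+\tau_T)$. This proves the proposition if $\tau_T\le4$, so assume that $\tau_T>4$.

**Second coordinate.** The particles are independent stationary Ornstein–Uhlenbeck processes. Put $\hat m_s=\rho_{X_s}[\phi]$. Expanding $\phi$ in Hermite polynomials gives
$$\mathbb E[\hat m_s\hat m_{s'}]\ge c_1^2e^{-|s-s'|}/n.$$
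We have $\theta^2_t=-\int_0^t\mathsf k(s)\hat m_s\,\mathrm ds$, where $\mathsf k(s)=\varepsilon_se^{-(\tau_t-\tau_s)}$. The schedule is nonincreasing and at most $1$, so $\mathsf k(s')\ge e^{-1}\mathsf k(s)$ for $s-1\le s'\le s$. Whenever $\tau_t\ge2$, it follows that
$$\mathbb E|\theta^2_t|^2\ge\frac{c_1^2}{e^2n}\int_1^t\mathsf k(s)^2\,\mathrm ds\ge\frac{c_1^2\varepsilon_t}{2e^2n}\big(1-e^{-2(\tau_t-\tau_1)}\big)\ge\frac{c\,\varepsilon_t}n.$$
The contribution to $\mathcal A_T$ is at least $c(\tau_T-2)/(nT)\ge c\tau_T/(2nT)$.

**Third coordinate.** Here $\mathbb E\theta_t^3=-\beta_n(1-e^{-\tau_t})$, where $\beta_n=\mathbb E|\hat m_0|^{1+\alpha}$. Hölder's inequality gives
$$\mathbb E|\hat m_0|\ge(\mathbb E\hat m_0^2)^{3/2}(\mathbb E\hat m_0^4)^{-1/2}\ge cn^{-1/2},$$
and hence $\beta_n^2\ge cn^{-1-\alpha}$. By concavity, $\tau_t\ge2$ on $[T/2,T]$. The contribution to $\mathcal A_T$ is therefore at least $cn^{-1-\alpha}$.

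Altogether,
$$\mathcal A_T\ge c\Big(\frac1{\tau_T}+\frac{\tau_T}{nT}+\frac1{n^{1+\alpha}}\Big).$$
The claim follows from $\tau_T\le T$ and the arithmetic–geometric mean inequality. ∎

To make $\ell$ a functional of $\pi_\theta$, one can append independent coordinates with law $\mathcal N(\theta/9,I_3)$ that $\Gamma$ ignores. This changes neither the parameter path nor the constants in Theorem 3.2.

## E Proof of Theorem 4.1: moment-averaged GGD

Let $z=(\theta,u)$ and $k=p+q$. In this section, put $w=u-m(\theta)$, $\xi=\hat m(x,\theta)-m(\theta)$ and $H=H(\theta,u)$. Then Eq. (4) reads $\dot z=\varepsilon_tF$, with $F=(-H,\kappa(\xi-w))$.

**Evolution of the Lyapunov function.** We have $|H-\nabla\ell|\le L|w|$. Also, $|\frac{\mathrm d}{\mathrm dt}m(\theta_t)|\le L\varepsilon_t|H|$ for almost every $t$. Hence
$$\tfrac{\mathrm d}{\mathrm dt}\ell\le\tfrac{\varepsilon_t}2\big(L^2|w|^2-|\nabla\ell|^2-|H|^2\big),\qquad\tfrac12\tfrac{\mathrm d}{\mathrm dt}|w|^2\le\varepsilon_t\big(\kappa\langle w,\xi\rangle-\kappa|w|^2+L|w||H|\big).$$
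Add these inequalities, and use $L|w||H|\le\frac14|H|^2+L^2|w|^2$ and $\kappa\ge3L^2$. Integration gives
$$J_T\le2\ell(\theta_0)+|w_0|^2+2\int_0^T\varepsilon_tR_t\,\mathrm dt,\qquad R:=\kappa\langle w,\xi\rangle-\frac\kappa2|w|^2-\frac14|H|^2.\tag{17}$$

**Verification of Eq. (9).** Take $Y=(H,w,\xi)$ and $Q(Y)=\gamma R$, where $\gamma=1/(16\kappa a^2)$. Neither $H$ nor $w$ depends on $x$, and $\Pi_\theta[\xi]=0$. Lemma C.1 and Young's inequality give
$$\begin{aligned}\nu\Big[Q(Y)+\frac{\varepsilon_t}2\langle H,S\rangle\Big]&\le\gamma\kappa|w|ay-\frac{\gamma\kappa}2|w|^2-\frac\gamma4|H|^2+\frac{\varepsilon_tb}2|H|y\\&\le\Big(\frac1{16}+8\kappa a^2b^2\varepsilon_t^2\Big)y^2-\frac{\gamma\kappa}4|w|^2-\frac\gamma8|H|^2.\end{aligned}$$
By the stepsize condition, the coefficient of $y^2$ is at most $1/8$. Lemma C.1 also gives
$$\nu[|Y|^2]\le|H|^2+|w|^2+2a^2y^2+8a^2\mu q/n.$$
So all the hypotheses of Lemma C.4 hold with $\lambda_t=0$, once $A$ is large in terms of $\mu,a,b,L,\kappa$.

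**Conclusion.** Lemma C.5 applies to $R_t$ with $c=\gamma/2$ and $N(t)=Ck(\tau_t+\log(2+t))$. We bound $\int_0^T\varepsilon_t(2+t)^{-1}\mathrm dt$ as in Section D.3 and substitute in Eq. (17). ∎
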